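\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbf{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{A Polynomial Identity and Its Application in the Convergence Analysis
of Low Rank Quaternion Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Qi, Zhang and Xu showed that every bounded sequence produced by their low
rank quaternion decomposition algorithm converges to a stationary point, at a
rate given by the Kurdyka--{\L}ojasiewicz exponent. We give a short proof of
this theorem that uses no real algebraic geometry. It rests on one identity: the
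reciprocal of a nonzero real polynomial $p(x)$ is a polynomial in $x$ and
$\nabla p/p$. We prove the identity by differentiating a determinant.
\end{abstract}

\section{Introduction}

In 1963, {\L}ojasiewicz \cite{Lo63} used his gradient inequality to bound the
length of gradient trajectories. In 2005, Absil, Mahony and Andrews \cite{AMA05}
adapted his argument to descent methods. Convergence rates and alternating
schemes were treated in \cite{AB09, ABRS10, BST14}, and low rank problems in
\cite{SU15}. In 2020, Chen, Qi, Zhang and Xu \cite{CQZX20} introduced the low
rank quaternion decomposition (LRQD) algorithm for color image inpainting, and
obtained its convergence and convergence rate by this method
\cite[Theorems 5.5, 5.8 and 5.9]{CQZX20}. The most concise account of the method
that we know is due to Lewis and Tian \cite{LT23}.

After two routine descent estimates, the method has four steps. One quotes the
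Kurdyka--{\L}ojasiewicz (KL) inequality near a point. One shows that it applies
to all late iterates, by a trapping induction \cite[Lemma 5.7]{CQZX20} or by
covering the set of limit points \cite{BST14, LT23}. One bounds the length of the
sequence. Lastly, one solves a nonlinear recurrence to get the rate. Most of the
difficulty lies in the quoted inequality. Its proofs use curve selection and
Puiseux expansions \cite{Ku98, LT23}, resolution of singularities \cite{Fe19}, or
the theory of integral closure of ideals \cite{LT08}.

In this paper, the first two steps are replaced by the identity
\[
\frac1p = G\Bigl(x,\frac{\nabla p}{p}\Bigr), \qquad G \text{ a polynomial},
\]
which holds for every nonzero real polynomial $p$. We prove it in half a page
from Noether normalization and linear algebra. Taking absolute values gives the
gradient inequality on a whole bounded set at once, so nothing has to be trapped
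or covered. The last two steps are done together, by one estimate in which the
length and the number of iterations appear as two integrals. Neither the KL
inequality, nor an abstract convergence theorem, nor any lemma of \cite{CQZX20}
is assumed.

The gradient inequality itself is classical, and the idea of viewing it as an
algebraic relation between $p$ and $\nabla p$ comes from Lejeune-Jalabert and
Teissier \cite{LT08}. The closest argument that we know is that of Denkowski
\cite[Section 2]{De14}, who follows P{\l}oski in using a characteristic
polynomial. It requires an isolated critical point, whereas the LRQD objective is
invariant under rescaling its two factors. What we believe to be new is the proof
of Theorem \ref{t:id}, which needs no assumption on the critical set. The descent
estimates are of the standard type \cite{ABRS10, CQZX20}, and the two integrals
are a discrete form of {\L}ojasiewicz's computation for gradient flows.

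Section 2 fixes notation and lists the textbook facts that are used. Section 3
recalls the algorithm. The identity is proved in Section 4, and the convergence
theorems in Section 5. Section 6 comments on the scope of the argument.

\section{Preliminary}

\subsection{Quaternion Matrices}

As in \cite{CQZX20}, $\Q$ stands for the quaternions and $P^*$ for the conjugate
transpose of $P$. We treat $\Q^{m\times n}$ as the Euclidean space $\R^{4mn}$.
Its inner product is $\langle P,R\rangle=\re\tr(P^*R)$, and its norm $\|\cdot\|$
is the Frobenius norm. Tuples of matrices carry the product Euclidean structure,
and all gradients are ordinary real gradients. Since $(PR)^*=R^*P^*$ and
$\re\tr(PR)=\re\tr(RP)$, matrices of compatible sizes satisfy
\begin{equation}\label{e:adj}
\langle PB,R\rangle=\langle P,RB^*\rangle,\qquad
\langle AP,R\rangle=\langle P,A^*R\rangle .
\end{equation}
In particular, for $\lambda>0$ the matrices $BB^*+\lambda I$ and $A^*A+\lambda I$
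are positive definite, hence invertible.

\subsection{Facts from Algebra}

We use the Cayley--Hamilton theorem, Jacobi's formula
$(\det M)'/\det M=\tr(M^{-1}M')$, and the following two facts; see
\cite[VIII \S2, VII \S1 and III \S7]{La02}.

\begin{Prop}[Noether normalization]\label{p:noether}
Let $S$ be a commutative domain that is finitely generated as an $\R$-algebra,
and let $K$ be its fraction field. There are $z_1,\dots,z_l\in S$, algebraically
independent over $\R$, such that $S$ is a finitely generated module over
$\R[z]=\R[z_1,\dots,z_l]$. Consequently, $K$ is a finite-dimensional vector space
over $\R(z)$ spanned by $S$, and for $u\in S$ the characteristic polynomial of
multiplication by $u$ on $K$ has coefficients in $\R[z]$.
\end{Prop}

For the last sentence, note that the span of $S$ is a finite-dimensional domain
over a field, so it is a field and equals $K$. The roots of the characteristic
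polynomial are integral over $\R[z]$ because $u$ is. Hence so are its
coefficients, and $\R[z]$ is integrally closed.

\begin{Prop}\label{p:free}
A finitely generated torsion-free module over a principal ideal domain has a
basis.
\end{Prop}

\section{The LRQD Algorithm}

Let $D\in\Q^{m\times n}$ be known on a set $\Omega$ of positions, with complement
$\Omega_C$. For $\Z=(A,B,X)$ with $A\in\Q^{m\times r}$, $B\in\Q^{r\times n}$ and
$X\in\Q^{m\times n}$, the model of \cite{CQZX20} is to minimize
\[
f(\Z)=\tfrac12\|AB-X\|^2 \quad\text{on}\quad
\Sigma=\{\Z : X_\Omega=D_\Omega\}.
\]
We always regard $f$ as a function on the affine space $\Sigma$. The real
components of $A$, $B$ and $X_{\Omega_C}$ are orthonormal coordinates on
$\Sigma$, and $f$ is a real polynomial in them. By \eqref{e:adj},
\begin{equation}\label{e:grad}
\nabla f=(\nabla_Af,\nabla_Bf,\nabla_Xf)
=\bigl((AB-X)B^*,\ A^*(AB-X),\ (X-AB)_{\Omega_C}\bigr).
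\end{equation}
This is the projected gradient of \cite{CQZX20}. Its zeros in $\Sigma$ are the
stationary points.

Given $\lambda>0$, $A^{(0)}$ and $B^{(0)}$, the LRQD algorithm computes
$\Z^{(k)}=(A^{(k)},B^{(k)},X^{(k)})\in\Sigma$ by
\begin{align}
X^{(k)}_\Omega&=D_\Omega,\qquad
X^{(k)}_{\Omega_C}=\bigl(A^{(k)}B^{(k)}\bigr)_{\Omega_C},\label{e:X}\\
A^{(k+1)}&=\bigl[X^{(k)}(B^{(k)})^*+\lambda A^{(k)}\bigr]
\bigl[B^{(k)}(B^{(k)})^*+\lambda I\bigr]^{-1},\label{e:A}\\
B^{(k+1)}&=\bigl[(A^{(k+1)})^*A^{(k+1)}+\lambda I\bigr]^{-1}
\bigl[(A^{(k+1)})^*X^{(k)}+\lambda B^{(k)}\bigr].\label{e:B}
\end{align}
It stops when neither factor changes. In that case the same formulas continue the
sequence as a constant, so we may take the sequence to be infinite.

\section{The Gradient of A Real Polynomial}

\begin{Thm}\label{t:id}
Let $p\in\R[x_1,\dots,x_s]$ be nonzero, and put $y_j=(\partial_jp)/p$. Then $1/p$
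belongs to the ring $S=\R[x_1,\dots,x_s,y_1,\dots,y_s]\subset\R(x)$.
\end{Thm}

\begin{proof}
Apply Proposition \ref{p:noether} to $S$, whose fraction field is $K=\R(x)$.
Multiplication by $p$ is an invertible $\R(z)$-linear map of $K$. Let
$\Delta\neq0$ be its determinant. The Cayley--Hamilton theorem gives
\[
p\,\bigl(p^{h-1}+a_1p^{h-2}+\dots+a_{h-1}\bigr)=\pm\Delta,
\qquad a_1,\dots,a_{h-1},\Delta\in\R[z]\subset S,
\]
where $h=\dim_{\R(z)}K$. So it suffices to prove that $\Delta$ is a real
constant, that is, that $\partial\Delta/\partial z_i=0$ for each $i$.

Fix $i$ and write $'$ for $\partial/\partial z_i$. Let $\Lambda$ be the ring of
polynomials in $z_i$ whose coefficients are rational functions of the other
$z$'s. It is a principal ideal domain with fraction field $\R(z)$, and it is
closed under $'$. The ring $\Lambda S\subset K$ is a finitely generated
torsion-free $\Lambda$-module. By Proposition \ref{p:free} it has a basis, which
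is also a basis of $K$ over $\R(z)$. Let $M_u$ be the matrix of multiplication by
$u\in K$ in this basis. The map $u\mapsto M_u$ is a homomorphism of
$\R$-algebras, so these matrices commute. If $u\in S$, then $M_u$ has entries in
$\Lambda$.

We now compute
\begin{equation}\label{e:jacobi}
\frac{\Delta'}{\Delta}=\tr\bigl(M_p^{-1}M_p'\bigr)
=\sum_{j=1}^s\tr\bigl(M_p^{-1}M_{\partial_jp}\,M_{x_j}'\bigr)
=\sum_{j=1}^s\tr\bigl(M_{y_j}M_{x_j}'\bigr)\in\Lambda .
\end{equation}
The first equality is Jacobi's formula. For the second, differentiate each
monomial of $M_p=p(M_{x_1},\dots,M_{x_s})$ by the product rule. Every resulting
term has the form $UM_{x_j}'V$, where $U$, $V$ and $M_p^{-1}$ commute, so
$\tr(M_p^{-1}UM_{x_j}'V)=\tr(M_p^{-1}UVM_{x_j}')$. For fixed $j$, the products
$UV$ add up to $M_{\partial_jp}$.

By \eqref{e:jacobi}, $\Delta$ divides its own derivative in $\Lambda$. Comparing
degrees in $z_i$ gives $\Delta'=0$.
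\end{proof}

For example, if $p=x^2$, then $S=\R[x,1/x]$ and one can take $z=x+1/x$. The
characteristic equation is $p^2-(z^2-2)p+1=0$, and $\Delta=1$.

\begin{Cor}\label{c:loj}
Let $p$ be a real polynomial on $\R^s$ and let $E\subset\R^s$ be bounded. There
are $\theta\in[\frac12,1)$ and $\mu,\varepsilon>0$ such that
\[
|p(x)|^\theta\le\mu\|\nabla p(x)\|
\qquad\text{whenever } x\in E \text{ and } |p(x)|<\varepsilon .
\]
\end{Cor}

\begin{proof}
Only points with $p(x)\ne0$ need attention. At such points, Theorem \ref{t:id}
gives $1/p=G(x,\nabla p/p)$ for a fixed polynomial $G$. Choose an integer $q\ge2$
and $H>0$ such that $|G(x,y)|\le H\max\{1,\|y\|\}^q$ on $E\times\R^s$. For
$x\in E$ we get
\[
1\le H\,|p(x)|\,\max\Bigl\{1,\frac{\|\nabla p(x)\|}{|p(x)|}\Bigr\}^q .
\]
If $|p(x)|<1/H$, the maximum cannot be $1$, and therefore
$|p(x)|^{q-1}\le H\|\nabla p(x)\|^q$. Take $\theta=1-1/q$, $\mu=H^{1/q}$ and
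$\varepsilon=1/H$.
\end{proof}

\section{Convergence Analysis}

Throughout this section, $\{\Z^{(k)}\}$ is a bounded sequence generated by
\eqref{e:X}--\eqref{e:B}, and $d_k=\|\Z^{(k+1)}-\Z^{(k)}\|$.

\begin{Lem}\label{l:step}
There are $a,b>0$ such that, for all $k$,
\[
a\,d_k^2\le f(\Z^{(k)})-f(\Z^{(k+1)}),\qquad
\|\nabla f(\Z^{(k)})\|\le b\,d_k .
\]
\end{Lem}

\begin{proof}
Write $\Z^{(k)}=(A,B,X)$ and $\Z^{(k+1)}=(A^+,B^+,X^+)$. By \eqref{e:grad}, the
updates \eqref{e:A} and \eqref{e:B} say that
\begin{equation}\label{e:normal}
\nabla_Af(A^+,B,X)=\lambda(A-A^+),\qquad
\nabla_Bf(A^+,B^+,X)=\lambda(B-B^+).
\end{equation}
Thus $A^+$ minimizes the convex function
$f(\cdot,B,X)+\frac\lambda2\|\cdot-A\|^2$, and $B^+$ minimizes the convex
function $f(A^+,\cdot,X)+\frac\lambda2\|\cdot-B\|^2$. By \eqref{e:X}, $X^+$ is
the orthogonal projection of $A^+B^+$ onto the affine space
$\{Y:Y_\Omega=D_\Omega\}$, which contains $X$. Hence
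\begin{align*}
f(A^+,B,X)+\tfrac\lambda2\|A^+-A\|^2&\le f(A,B,X),\\
f(A^+,B^+,X)+\tfrac\lambda2\|B^+-B\|^2&\le f(A^+,B,X),\\
f(A^+,B^+,X^+)+\tfrac12\|X^+-X\|^2&= f(A^+,B^+,X).
\end{align*}
Their sum gives the first estimate with $a=\frac12\min\{\lambda,1\}$.

The two points in \eqref{e:normal} are within distance $d_k$ of $\Z^{(k)}$. All
these points lie in one ball of $\Sigma$, independent of $k$, on which $\nabla f$
has a Lipschitz constant $L$. So $\nabla_Af(\Z^{(k)})$ and $\nabla_Bf(\Z^{(k)})$
have norm at most $(L+\lambda)d_k$. Since $\nabla_Xf(\Z^{(k)})=0$ by \eqref{e:X},
the second estimate holds with $b=2(L+\lambda)$.
\end{proof}

By Lemma \ref{l:step}, $f(\Z^{(k)})$ decreases to a limit $c\ge0$. Put
$e_k=f(\Z^{(k)})-c$. If some $e_k$ is zero, the same lemma shows that the
sequence stays at a stationary point from then on, and the two theorems below are
trivial. We therefore assume that all $e_k$ are positive.

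\begin{Lem}\label{l:int}
Let $\theta\in[\frac12,1)$ and $\mu>0$, and suppose that
$e_k^\theta\le\mu\|\nabla f(\Z^{(k)})\|$ for all $k\ge k_0$. Then there is $C>0$
such that, for all $k\ge k_0$,
\begin{equation}\label{e:int}
\sum_{j\ge k}d_j\le C\int_0^{e_k}\frac{dt}{t^{\theta}},\qquad
k-k_0\le C\int_{e_k}^{e_{k_0}}\frac{dt}{t^{2\theta}} .
\end{equation}
\end{Lem}

\begin{proof}
Let $j\ge k_0$. By Lemma \ref{l:step}, the interval $[e_{j+1},e_j]$ has length at
least $a\,d_j^2$, and $0<t^\theta\le\mu b\,d_j$ on it. Hence
\[
\int_{e_{j+1}}^{e_j}\frac{dt}{t^{\nu\theta}}
\ge\frac{a}{(\mu b)^\nu}\,d_j^{\,2-\nu}\qquad(\nu=1,2).
\]
Sum over $j\ge k$ for $\nu=1$, and over $k_0\le j<k$ for $\nu=2$.
\end{proof}

The next theorem contains \cite[Theorems 5.5 and 5.8]{CQZX20}.

\begin{Thm}\label{t:conv}
Every bounded LRQD sequence satisfies
\[
\sum_{k=0}^\infty\|\Z^{(k+1)}-\Z^{(k)}\|<\infty
\]
and converges to a stationary point $\Z^\#$.
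\end{Thm}

\begin{proof}
Apply Corollary \ref{c:loj} to $p=f-c$ and $E=\{\Z^{(k)}:k\ge0\}$. Since
$e_k\to0$, the hypothesis of Lemma \ref{l:int} holds for some $k_0$. The first
integral in \eqref{e:int} is finite because $\theta<1$. So the sequence has
finite length and has a limit $\Z^\#\in\Sigma$. Finally,
$\|\nabla f(\Z^{(k)})\|\le b\,d_k\to0$ gives $\nabla f(\Z^\#)=0$.
\end{proof}

By continuity, $f(\Z^\#)=c$. Corollary \ref{c:loj}, applied to $f-c$ on a ball
around $\Z^\#$, provides $\theta\in[\frac12,1)$, $\mu>0$ and a neighborhood $N$
of $\Z^\#$ in $\Sigma$ such that
\begin{equation}\label{e:KL}
|f(\Z)-f(\Z^\#)|^\theta\le\mu\|\nabla f(\Z)\|\qquad\text{for all }\Z\in N.
\end{equation}
This is the KL inequality in terms of which \cite[Theorem 5.9]{CQZX20} is stated.
We recover that theorem for every admissible exponent, not only the one produced
by Corollary \ref{c:loj}.

\begin{Thm}\label{t:rate}
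Let a bounded LRQD sequence have limit $\Z^\#$, and let $\theta\in[\frac12,1)$ be
any exponent for which \eqref{e:KL} holds with some $\mu$ and $N$.

(1) If $\theta=\frac12$, there are $\beta>0$ and $\sigma\in(0,1)$ such that
\[
\|\Z^{(k)}-\Z^\#\|\le\beta\sigma^k\qquad(k\ge0).
\]

(2) If $\frac12<\theta<1$, there is $\beta>0$ such that
\[
\|\Z^{(k)}-\Z^\#\|\le\beta k^{-\frac{1-\theta}{2\theta-1}}\qquad(k\ge1).
\]
\end{Thm}

\begin{proof}
The iterates lie in $N$ from some index $k_0$ on, so Lemma \ref{l:int} applies
with this $\theta$. For $k>k_0$, the first inequality in \eqref{e:int} gives
\[
\|\Z^{(k)}-\Z^\#\|\le\sum_{j\ge k}d_j\le\frac{C}{1-\theta}\,e_k^{1-\theta}.
\]
The second integral in \eqref{e:int} equals $\log(e_{k_0}/e_k)$ in case (1), and
is at most $e_k^{1-2\theta}/(2\theta-1)$ in case (2). Thus, respectively,
\[
e_k\le e_{k_0}\exp\Bigl(-\frac{k-k_0}{C}\Bigr),\qquad
e_k\le\Bigl(\frac{(2\theta-1)(k-k_0)}{C}\Bigr)^{-\frac1{2\theta-1}} .
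\]
Substitution gives both bounds for $k>2k_0$, with $\sigma=\exp(-1/(2C))$ in case
(1). Enlarging $\beta$ covers the finitely many remaining indices.
\end{proof}

\section{Concluding Remarks}

Quaternions entered only through the adjoint rules \eqref{e:adj} and the fact
that $f$ is a real polynomial. The argument therefore applies to any bounded
sequence that satisfies the two estimates of Lemma \ref{l:step} for a polynomial
objective. It is short because it uses the polynomial structure directly, and it
does not replace the general KL theory for analytic or nonsmooth functions. As in
\cite{CQZX20}, boundedness of the iterates is a hypothesis, and the best exponent
in \eqref{e:KL} is not determined.

\end{document}
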